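\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\id}{\mathbf{Id}}
\newcommand{\SIGMA}{\boldsymbol{\Sigma}}
\newcommand{\SIGMAADAP}{\boldsymbol{\Sigma}^{\operatorname{adap}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
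\DeclareMathOperator{\tr}{Tr}

\title{A short proof of the operator norm bound for\\ tuning-free one-bit covariance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Dirksen and Maly showed that the covariance matrix of a subgaussian distribution can be estimated at a near-optimal rate in the operator norm from dithered one-bit samples, with the range of each dither computed from earlier samples. Their proof separates a bias term from a matrix martingale and treats the latter with a Burkholder--Rosenthal inequality obtained by decoupling in UMD spaces. We give a short proof that needs neither the decomposition nor the inequality. We bound the exponential moment of a single uncentered summand and iterate this bound. The only outside results used are the Golden--Thompson inequality and Schur's product theorem, and the resulting error estimate is smaller by two logarithmic factors. A few more lines show that the estimator obeys a tail bound of the same form as its oracle-tuned counterpart.
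\end{abstract}

\section{Introduction}
\label{sec:Introduction}

In many signal processing systems, the covariance matrix $\SIGMA=\E(\X\X^T)$ of a mean-zero random vector $\X\in\R^p$ has to be estimated from samples of which only a few bits per entry are kept. Signs alone carry no information about the variances. This can be remedied by \emph{dithering}, that is, by adding random noise before taking signs.

Let $\X_0,\ldots,\X_n$ be i.i.d.\ copies of $\X$, and let $\bU_1,\bar\bU_1,\ldots,\bU_n,\bar\bU_n$ be uniform on $[-1,1]^p$, independent of each other and of the samples. Given dithering scales $\tilde\lambda_k\geq0$, put
\[
\Y_k=\tilde\lambda_k\sign(\X_k+\tilde\lambda_k\bU_k),\qquad
\bar\Y_k=\tilde\lambda_k\sign(\X_k+\tilde\lambda_k\bar\bU_k),
\]
and estimate $\SIGMA$ by
\begin{equation}
\label{eq:estimator}
\frac{1}{2n}\sum_{k=1}^n\big(\Y_k\bar\Y_k^T+\bar\Y_k\Y_k^T\big).
\end{equation}
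Prior knowledge about $\SIGMA$ is modeled by multiplying both $\SIGMA$ and the estimator entry-wise by a symmetric \emph{mask} $\M\in[0,1]^{p\times p}$.

Dirksen, Maly, and Rauhut \cite[Theorem 4]{DMR} analyzed \eqref{eq:estimator} for a constant scale $\tilde\lambda_k=\lambda$. If $\X$ is $K$-subgaussian, $\lambda^2\gtrsim_K\log(n)\|\SIGMA\|_\infty$, and $\theta\geq\log(p)$, then with probability at least $1-e^{-\theta}$ the masked operator norm error is at most a constant, depending on $K$, times
\begin{equation}
\label{eq:oracle}
\varepsilon(\lambda,\theta):=\|\M\|_{1\to2}\big(\lambda\|\SIGMA\|^{1/2}+\lambda^2\big)\sqrt{\frac{\theta}{n}}+\lambda^2\|\M\|\frac{\theta}{n}.
\end{equation}
A good choice of $\lambda$ thus requires an oracle for the largest variance $\|\SIGMA\|_\infty$. Dirksen and Maly \cite{DM} dispensed with the oracle by using the data-driven scales
\begin{equation}
\label{eq:scales}
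\tilde\lambda_k^2=C_1\log(k)\lambda_k^2,\qquad \lambda_k=\frac1k\sum_{j=0}^{k-1}\|\X_j\|_\infty .
\end{equation}
We write $\SIGMAADAP_n$ for the estimator \eqref{eq:estimator} with these scales. Their main theorem, in which $n,p\geq2$ is understood, reads as follows.

\begin{theorem}[{\cite[Theorem 4]{DM}}]
\label{thm:DM}
Let $\X\in\R^p$ be mean-zero and $K$-subgaussian, and let $\M\in[0,1]^{p\times p}$ be fixed and symmetric. For suitable $C_1,C_2>0$ that depend only on $K$, and every $\theta\geq C_2\max\{\log(p),\log(n)\}$, the estimate
\[
\|\M\odot\SIGMAADAP_n-\M\odot\SIGMA\|\lesssim_K
\log(p)\log(n)\left(\theta^{5/2}\frac{\|\M\|_{1\to2}}{\sqrt n}\|\SIGMA\|_\infty^{1/2}\|\SIGMA\|^{1/2}+\theta^3\frac{\|\M\|}{n}\|\SIGMA\|_\infty\right)
\]
holds with probability at least $1-2e^{-\theta}$.
\end{theorem}

The difficulty is that the summands of $\SIGMAADAP_n$ are biased, dependent, and unbounded. The proof in \cite{DM} estimates the accumulated bias separately. For the remaining martingale it develops a matrix Burkholder--Rosenthal inequality, which rests on the matrix Rosenthal inequality, decoupled tangent sequences, and the UMD constants of Schatten classes. To apply that inequality, tail bounds for the scales are converted into moment bounds, and the result is converted back. The purpose of this note is to prove Theorem~\ref{thm:DM}, in a stronger form, without these steps.

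\subsection{Notation}
\label{sec:Notation}

We follow the conventions of \cite{DM}. For a matrix $\A$, the symbols $\|\A\|$, $\|\A\|_\infty$, and $\|\A\|_{1\to2}$ stand for the operator norm, the largest absolute value of an entry, and the largest Euclidean norm of a column. The entry-wise product is $\odot$, the semidefinite order is $\preceq$, and $\diag(\x)$ is the diagonal matrix with diagonal $\x$. Powers and exponentials of matrices are meant in the matrix sense, whereas $\sign$ and $|\cdot|$ act entry-wise, with $\sign(0)=1$. The entries of $\X$ are $X_1,\ldots,X_p$. The relation $a\lesssim_K b$ means $a\leq Cb$ with $C$ depending only on $K$.

We call $\X$ \emph{$K$-subgaussian} if $\|\langle\X,\x\rangle\|_{\psi_2}\leq K(\E\langle\X,\x\rangle^2)^{1/2}$ for all $\x\in\R^p$, where $\|\xi\|_{\psi_2}=\inf\{t>0:\E e^{\xi^2/t^2}\leq2\}$.

We use two textbook facts about symmetric matrices. The \emph{Golden--Thompson inequality} \cite[Section IX.3]{Bhatia} states that $\tr e^{\A+\B}\leq\tr(e^{\A}e^{\B})$. By \emph{Schur's product theorem} \cite[Theorem 7.5.3]{HJ}, if $\A\succeq\mathbf 0$ and $\B\preceq\B'$, then $\A\odot\B\preceq\A\odot\B'$. We also note that
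\begin{equation}
\label{eq:positive}
\|\A\odot\B\|\leq\|\A\|\,\|\B\|_\infty\qquad\text{if $\A$ has nonnegative entries},
\end{equation}
because then $|\x^T(\A\odot\B)\y|\leq\|\B\|_\infty|\x|^T\A|\y|$.

\subsection{Organization}

Section~\ref{sec:MainResults} states the results and describes the argument, and Section~\ref{sec:RelatedWork} traces the origin of its ingredients. Section~\ref{sec:Proofs} contains the complete proof of Theorem~\ref{thm:DM}. Appendix~\ref{sec:Appendix} proves a refinement that is not needed for that theorem.

\section{Main results}
\label{sec:MainResults}

\subsection{The operator norm bound}

Our proof yields the oracle bound \eqref{eq:oracle} at a slightly enlarged value of $\lambda$.

\begin{theorem}
\label{thm:main}
Let $\X\in\R^p$ be mean-zero and $K$-subgaussian, let $\M\in[0,1]^{p\times p}$ be fixed and symmetric, and take $C_1=128K^6$ in \eqref{eq:scales}. If $n\geq2$ and $\theta\geq\log(np)$, then with probability at least $1-2e^{-\theta}$,
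\[
\|\M\odot\SIGMAADAP_n-\M\odot\SIGMA\|\lesssim_K\varepsilon(\lambda,\theta),
\qquad\text{where }\lambda^2=\theta\log(n)\|\SIGMA\|_\infty .
\]
\end{theorem}

Since $\|\SIGMA\|_\infty\leq\|\SIGMA\|$ and $\theta\log(n)\geq\log^2(2)$, this value of $\lambda$ satisfies
\[
\varepsilon(\lambda,\theta)\lesssim
\log(n)\left(\theta^{3/2}\frac{\|\M\|_{1\to2}}{\sqrt n}\|\SIGMA\|_\infty^{1/2}\|\SIGMA\|^{1/2}+\theta^2\frac{\|\M\|}{n}\|\SIGMA\|_\infty\right).
\]
Hence Theorem~\ref{thm:main} implies Theorem~\ref{thm:DM} with $C_2=2$, and it saves a factor $\theta\log(p)$ in both terms.

\begin{remark}
Any larger $C_1$ is also admissible, and the error bound grows at most linearly in $C_1$. The proof uses subgaussianity only through the coordinate-wise bound $\max_i\|X_i\|_{\psi_2}\leq K\|\SIGMA\|_\infty^{1/2}$.
\end{remark}

To describe the argument, normalize $\|\SIGMA\|_\infty=1$ and write
\begin{equation}
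\label{eq:Dk}
\M\odot\SIGMAADAP_n-\M\odot\SIGMA=\frac1n\sum_{k=1}^n\D_k,\qquad
\D_k=\M\odot\Big(\tfrac12\big(\Y_k\bar\Y_k^T+\bar\Y_k\Y_k^T\big)-\SIGMA\Big).
\end{equation}
Let $\E_k$ denote the conditional expectation given all samples and dithers with index at most $k$. We do not center $\D_k$. Instead we show that, whenever $\tilde\lambda_k$ lies below a deterministic cutoff $\Lambda$,
\begin{equation}
\label{eq:idea}
\E_{k-1}e^{s\D_k}\preceq e^{s^2v+\delta_k}\,\id,\qquad\text{where }\delta_k:=e^{-\tilde\lambda_k^2/(2K^2)},
\end{equation}
for small $|s|$ and a deterministic $v$. The single number $\delta_k\leq1$ accounts for the effect of the bias on both the mean and the second moment of $\D_k$. The estimate remains valid when the scale is far too small, or even zero, so it can be iterated over all $k$.

Two scalar facts then finish the proof. With high probability $\sum_k\delta_k\lesssim_K\theta$, which is of the same order as the term that Markov's inequality contributes anyway. Moreover, with high probability no scale exceeds the cutoff, because $\lambda_k$ is at most the largest entry of the data in absolute value.

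\subsection{Tails of oracle form}

Lowering the cutoff makes $\lambda$ independent of the confidence level.

\begin{theorem}
\label{thm:sharp}
Theorem~\ref{thm:main} also holds with $\lambda^2=\log(2p)\log(n)\|\SIGMA\|_\infty$.
\end{theorem}

In particular, the powers $\theta^{5/2}$ and $\theta^3$ in Theorem~\ref{thm:DM} can be replaced by $\theta^{1/2}$ and $\theta$. For $\theta\geq\log(np)$, the only loss against the oracle bound of \cite{DMR}, apart from constants, is the factor $\log(2p)$ in $\lambda^2$.

\section{Related work}
\label{sec:RelatedWork}

\subsection{Quantized covariance estimation}

The closest works are \cite{DMR,DM}, and we reuse several of their elementary observations, proving each one where it occurs. These are the fact that a dithered sign is on average a clipped sample, the resulting entry-wise bias bound, inequality \eqref{eq:positive}, and the expression of the second moment as a Hadamard product with $\M^2$. A similar second moment computation appears in the analysis of the masked sample covariance matrix by Chen, Gittens, and Tropp \cite{CGT}.

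Lemma~\ref{lem:scales} below is a lighter counterpart of \cite[Lemmas 10, 11, and 13]{DM}, from which we take the use of H\"older's inequality and the distinction between early and late indices. In place of two-sided concentration for averages of $\|\X_j\|_\infty$, we apply the standard lower tail argument for nonnegative variables (see Maurer \cite{Maurer}) to one coordinate.

Chen and Ng \cite{CN} obtain effective rank bounds for data-driven scales, including an online variant. They work with a different quantizer and triangular dithers, so their results do not cover $\SIGMAADAP_n$. We know of no proof of Theorem~\ref{thm:DM} in the literature other than the original one.

\subsection{Matrix martingale inequalities}

Iterating the Golden--Thompson inequality is the method of Ahlswede and Winter \cite{AW}, and Gross \cite{Gross} combined it with the bound $e^x\leq1+x+x^2$. Compensated exponentials go back to Freedman \cite{Freedman} and were brought to matrices by Oliveira \cite{Oliveira} and Tropp \cite{Tropp}. The framework in \cite[Section 2]{Tropp} already allows uncentered adapted sequences. Our supermartingale is an easy special case, in which the compensator is scalar and Lieb's concavity theorem is not required. We claim no novelty for this step. Our contribution is the estimate \eqref{eq:idea} and the observation that, together with a cutoff, it reduces the theorem to two scalar facts.

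Since \cite{DM} appeared, Peng, Xin, and Zhang \cite{PXZ} have improved the constants in the matrix Burkholder--Rosenthal inequality by a good-$\lambda$ argument, and Kroshnin and Suvorikova \cite{KS} have proved Bernstein-type inequalities for unbounded matrix martingales. Substituting such a result for \cite[Theorem 6]{DM} would exchange one substantial theorem for another and leave the separate bias analysis in place. The proof below invokes no concentration inequality. It does not reprove \cite[Theorem 6]{DM}, which has uses beyond the present problem.

\section{Proofs}
\label{sec:Proofs}

We may assume that $\M$ and $\SIGMA$ are nonzero. Both sides of the claimed bound are homogeneous of degree two in $\X$, so we normalize $\|\SIGMA\|_\infty=1$. Then
\begin{equation}
\label{eq:subgaussian}
\E e^{X_i^2/K^2}\leq2\quad\text{for all }i,\qquad \E X_{i_\star}^2=1\quad\text{for some }i_\star .
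\end{equation}
In particular $1+K^{-2}\leq2$, so $K\geq1$. For a deterministic cutoff $\Lambda\geq2K$, to be chosen later, put
\[
R=2\Lambda^2\|\M\|,\qquad v=\Lambda^2\big(\|\SIGMA\|+\Lambda^2\big)\|\M\|_{1\to2}^2 .
\]

\subsection{Control of a single summand}

\begin{lemma}
\label{lem:mgf}
Fix $\ell\in[0,\Lambda]$ and set $\delta=e^{-\ell^2/(2K^2)}$. Let $\Y=\ell\sign(\X+\ell\bU)$ and $\bar\Y=\ell\sign(\X+\ell\bar\bU)$, where $\bU,\bar\bU$ are uniform on $[-1,1]^p$ and $\X,\bU,\bar\bU$ are independent. Then $\D=\M\odot\big(\frac12(\Y\bar\Y^T+\bar\Y\Y^T)-\SIGMA\big)$ satisfies
\[
\E e^{s\D}\preceq e^{s^2v+\delta}\,\id\qquad\text{for all }|s|\leq1/R.
\]
\end{lemma}

\begin{proof}
\emph{The mean.} Let $\bT$ be the vector $\X$ with each entry clipped to $[-\ell,\ell]$, and put $\B=\E(\bT\bT^T)-\SIGMA$. Given $\X$, the $2p$ entries of $\Y$ and $\bar\Y$ are independent, and integrating over the dithers shows that both vectors have conditional mean $\bT$. Since also $Y_i^2=\ell^2$,
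\begin{equation}
\label{eq:moments}
\E(\Y\bar\Y^T)=\SIGMA+\B,\qquad \E(\Y\Y^T)\preceq\SIGMA+\B+\ell^2\id .
\end{equation}
The difference $|T_iT_j-X_iX_j|$ is at most $\max\{X_i^2,X_j^2\}$, and it vanishes unless this maximum exceeds $\ell^2$. Moreover, $x\mathbf 1_{\{x>y\}}\leq e^{x-y/2}$ for $x,y\geq0$, because $x\leq e^{x/2}$. Taking $x=X_i^2/K^2$ and $y=\ell^2/K^2$, we obtain from \eqref{eq:subgaussian} that
\begin{equation}
\label{eq:B}
\|\B\|_\infty\leq2\max_i\E\big(X_i^2\mathbf 1_{\{|X_i|>\ell\}}\big)\leq4K^2\delta\leq\Lambda^2\delta .
\end{equation}
By \eqref{eq:positive}, it follows that $\|\E\D\|=\|\M\odot\B\|\leq R\delta/2$.

\emph{The second moment.} Write $\D=\W-\M\odot\SIGMA$, where $\W=\frac12(\A+\A^T)$ and $\A=\diag(\Y)\,\M\diag(\bar\Y)$. Expanding $(\A-\A^T)(\A-\A^T)^T\succeq\mathbf 0$ gives
\[
\W^2\preceq\tfrac12(\A\A^T+\A^T\A)=\tfrac12\ell^2\,\M^2\odot(\Y\Y^T+\bar\Y\bar\Y^T).
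\]
The matrix $\M^2$ is positive semidefinite, its entries are nonnegative, and its diagonal entries are at most $\|\M\|_{1\to2}^2$. Schur's product theorem and \eqref{eq:moments}, followed by \eqref{eq:positive} and \eqref{eq:B}, therefore yield
\[
\E(\W^2)\preceq\ell^2\,\M^2\odot\big((\|\SIGMA\|+\ell^2)\id+\B\big)\preceq\big(v+R^2\delta/4\big)\id .
\]
As $\D-\W$ is deterministic and $\delta\leq1$,
\[
\E(\D^2)=\E(\W^2)-(\E\W)^2+(\E\D)^2\preceq\big(v+R^2\delta/2\big)\id .
\]

\emph{The exponential moment.} From $\|\A\|=\ell^2\|\M\|$ and \eqref{eq:positive} we get
\begin{equation}
\label{eq:Dnorm}
\|\D\|\leq(\ell^2+1)\|\M\|,
\end{equation}
so $\|s\D\|\leq1$. Since $e^x\leq1+x+x^2$ on $[-1,1]$ and $|s|R\leq1$, we conclude that
\[
\E e^{s\D}\preceq\id+s\,\E\D+s^2\,\E(\D^2)\preceq(1+s^2v+\delta)\id\preceq e^{s^2v+\delta}\,\id .\qedhere
\]
\end{proof}

\subsection{Control of the scales}

Recall that $\delta_k=e^{-\tilde\lambda_k^2/(2K^2)}$ and $n\geq2$.

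\begin{lemma}
\label{lem:scales}
If $u\geq\log(n)$, then $\sum_{k=1}^n\delta_k\leq17K^4u$ with probability at least $1-ne^{-u}$.
\end{lemma}

\begin{proof}
Let $\xi=|X_{i_\star}|$ and $\mu=1/(2K^2)$. By \eqref{eq:subgaussian} and $e^x\geq1+x^2/2$ for $x\geq0$, we have $\E\xi^4\leq2K^4$. H\"older's inequality $1=(\E\xi^2)^3\leq(\E\xi)^2\,\E\xi^4$ then gives $\E\xi\geq\mu$. Hence
\[
\E e^{-\mu\|\X\|_\infty}\leq\E e^{-\mu\xi}\leq1-\mu\,\E\xi+\mu^2/2\leq e^{-\mu^2/2},
\]
and by Markov's inequality and independence,
\[
\bP(\lambda_k\leq\mu/4)\leq e^{k\mu^2/4}\,\E e^{-\mu k\lambda_k}\leq e^{-k\mu^2/4}=e^{-k/(16K^4)} .
\]
Thus, with probability at least $1-ne^{-u}$, every $k$ with $16K^4u<k\leq n$ satisfies $\lambda_k>1/(8K^2)$. For these $k$, the choice $C_1=128K^6$ gives $\tilde\lambda_k^2\geq2K^2\log(k)$, that is, $\delta_k\leq1/k$. Bounding the other $\delta_k$ by $1$, we find $\sum_{k=1}^n\delta_k\leq16K^4u+\log(n)\leq17K^4u$.
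\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $u=3\theta$ and, with $\D_j$ as in \eqref{eq:Dk}, let
\[
\bS_k=\sum_{j=1}^k\mathbf 1_{\{\tilde\lambda_j\leq\Lambda\}}\D_j,\qquad 0\leq k\leq n.
\]
The scale $\tilde\lambda_k$ is determined by $\X_0,\ldots,\X_{k-1}$, so Lemma~\ref{lem:mgf} applies conditionally when $\tilde\lambda_k\leq\Lambda$. Otherwise $\bS_k=\bS_{k-1}$. In both cases the Golden--Thompson inequality gives, for $|s|\leq1/R$,
\[
\E_{k-1}\tr e^{s\bS_k}\leq\tr\big(e^{s\bS_{k-1}}\,\E_{k-1}e^{s(\bS_k-\bS_{k-1})}\big)\leq e^{s^2v+\delta_k}\tr e^{s\bS_{k-1}} .
\]
Since $\delta_k$ is also determined by $\X_0,\ldots,\X_{k-1}$, the sequence $\exp\big(-ks^2v-\sum_{j\leq k}\delta_j\big)\tr e^{s\bS_k}$ is a supermartingale starting at $p$. Using $e^{s\|\bS_n\|}\leq\tr e^{s\bS_n}+\tr e^{-s\bS_n}$, we obtain
\[
\E\exp\Big(s\|\bS_n\|-ns^2v-\sum_{k=1}^n\delta_k\Big)\leq2p\qquad\text{for }0<s\leq1/R.
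\]
Set $w=18K^4u$ and $s=\min\{\sqrt{w/(nv)},1/R\}$. By Markov's inequality and Lemma~\ref{lem:scales}, with probability at least $1-(2p+n)e^{-u}$ we have $s\|\bS_n\|\leq ns^2v+w$, and hence
\begin{equation}
\label{eq:Sn}
\frac1n\|\bS_n\|\leq sv+\frac{w}{ns}\leq2\sqrt{\frac{vw}{n}}+\frac{Rw}{n}\lesssim_K\varepsilon(\Lambda,\theta).
\end{equation}

So far $\Lambda\geq2K$ was arbitrary. Now choose $\Lambda^2=C_1K^2u\log(n)$, which exceeds $4K^2$. By \eqref{eq:subgaussian} and a union bound, with probability at least $1-2np\,e^{-u}$ all $np$ entries of $\X_0,\ldots,\X_{n-1}$ are at most $K\sqrt u$ in absolute value. In that case $\tilde\lambda_k\leq\Lambda$ for all $k\leq n$, so that
\[
\frac1n\bS_n=\M\odot\SIGMAADAP_n-\M\odot\SIGMA .
\]
As $\Lambda^2\lesssim_K\theta\log(n)$, the estimate \eqref{eq:Sn} is the claimed bound. Since $e^\theta\geq np\geq2$, the total failure probability is at most
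\[
(2p+n+2np)e^{-3\theta}\leq4np\,e^{-3\theta}\leq2e^{-\theta}.
\]
This proves Theorem~\ref{thm:main}, and with it Theorem~\ref{thm:DM}. \qed

\appendix
\section{Proof of Theorem~\ref{thm:sharp}}
\label{sec:Appendix}

We keep the notation of Section~\ref{sec:Proofs} and apply \eqref{eq:Sn} with $\Lambda^2=C_1K^2\log(2ep)\log(n)$, which again exceeds $4K^2$. It remains to bound the summands omitted from $\bS_n$.

Extend the samples to an infinite i.i.d.\ sequence and put $Q_k=\frac1k\sum_{j=0}^{k-1}\|\X_j\|_\infty^2$, so that $\lambda_k^2\leq Q_k$. By \eqref{eq:subgaussian} we have $\E e^{\|\X\|_\infty^2/K^2}\leq2p$, and Markov's inequality gives
\[
\bP\big(Q_k>K^2\log(2ep)\big)\leq(2p)^k(2ep)^{-k}=e^{-k}.
\]
Let $m=\lceil u\rceil$. With probability at least $1-ne^{-u}$ we thus have $Q_k\leq K^2\log(2ep)$ for all $m\leq k<m+n$. On this event only indices $k<m$ can be omitted from $\bS_n$. An omitted index has $\tilde\lambda_k>\Lambda\geq1$, so \eqref{eq:Dnorm}, which holds at every scale, gives $\|\D_k\|\leq2C_1\log(n)\lambda_k^2\|\M\|$.

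Hardy's inequality \cite[Theorem 326]{HLP} states that $\sum_{k=1}^m\big(\frac1k\sum_{j=1}^ka_j\big)^2\leq4\sum_{j=1}^ma_j^2$ for nonnegative $a_j$. In our notation it reads $\sum_{k=1}^m\lambda_k^2\leq4mQ_m$. Therefore
\[
\frac1n\Big\|\sum_{k=1}^n\D_k-\bS_n\Big\|\leq\frac{8m}{n}\,C_1\log(n)\,Q_m\|\M\|\leq\frac{8m}{n}\Lambda^2\|\M\|\lesssim\varepsilon(\Lambda,\theta).
\]
Since $\Lambda^2\lesssim_K\log(2p)\log(n)$, adding this to \eqref{eq:Sn} gives the claimed bound. The failure probability is at most $(2p+2n)e^{-3\theta}\leq2e^{-\theta}$. \qed

\end{document}
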